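\documentclass{article}

\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Counting Unused Rewards: A Short Analysis of QuACK for Cooperative $k$-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit QuACK, the reduction of Howson, Filippi and Pike-Burke that lets a network of $m$ agents run any single-agent bandit algorithm. Their main theorem bounds the group regret by the single-agent regret plus $3D\sum_{a}\Delta_{a}$, where $D$ is the total distance from the leader to the other agents and $\Delta_{a}$ is the gap of action $a$. We give a short, self-contained proof. The rewards that reach the single-agent algorithm form part of an ordinary run of it. The others are few, because two unused rewards of the same agent and action are always less than one round trip apart. The argument gives the constant $2$ in place of $3$ under the same assumptions, and this constant is optimal on every network with at least two agents.
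\end{abstract}

\section{Introduction}
In a stochastic bandit problem, a learner repeatedly picks one of $k$ actions and is paid a random reward whose distribution it does not know. Good algorithms for a lone learner are available under many different assumptions on the rewards \citep{Lattimore2020}.

When several learners on a network face the same problem, they can pool their observations, but these take time to travel. \citet{Howson2024} showed that any single-agent algorithm can still be used. Their reduction, QuACK, inherits the regret of that algorithm up to an additive term that does not grow with the horizon. The purpose of this note is to prove their theorem more simply.

\subsection{Related Work}
Cooperative bandit algorithms commonly share information in one of two ways. With \emph{gossiping}, neighbours repeatedly average their estimates \citep{Landgren2016, Rubio2019}. In \emph{leader-based} methods, designated agents decide what the others play \citep{BarOn2019, Wang2020}. QuACK is of the second kind, and we know of no proof of its guarantee other than the original one.

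\emph{Queuing reductions} come from the study of delayed feedback \citep{Joulani2013, Mandel2015}. The closest precursor of both the original proof and ours is Section 3.2 of \citet{Joulani2013}. We take from it the plan of extending the simulated run and comparing it with the real one, and the observation that an action is played only when its queue is empty. Both \citet{Joulani2013} and \citet{Howson2024} make the comparison by matching cumulative counters at the last play of each action. On a network, that calculation involves a clock for the simulated run, a time-shifted counter for each agent, a case distinction and a separate correction for the final rounds. We replace all of it with one observation about two plays of a single agent.

\emph{Replaying stored rewards} also needs a probabilistic justification. \citet{Howson2024} appeal to exchangeability and compare densities of trajectories, while \citet{Banerjee2022} and \citet{Meng2026} build couplings for other replay schemes. We use the random table model \citep[Section 4.6]{Lattimore2020} and the principle of deferred decisions \citep{Motwani1995}, a relative of predictable sampling \citep{Kallenberg1988}. These ideas are classical, and we prove the case that we need.

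\subsection{Contributions}
We leave the algorithm and its assumptions unchanged, and contribute the following:
\begin{itemize}
    \item Theorem \ref{theorem: main} proves Theorem 1 of \citet{Howson2024} with the constant $3$ lowered to $2$. The whole argument is in Section \ref{section: analysis} and relies on no earlier result.
    \item Proposition \ref{proposition: sharp} shows that the constant cannot be lowered further. It plays no part in the proof of the theorem.
\end{itemize}

\section{Problem Setting}
Let $\mathcal{A}$ be a set of $k$ actions and let $G = (V, E)$ be an undirected graph whose $m$ vertices are the agents. In each round $t \in \{1, \dots, n\}$, every agent $w$ plays an action $A_{t}^{w}$, collects a reward $X_{t}^{w}$ and exchanges messages with its neighbours. The two assumptions are those of \citet{Howson2024}.

\begin{assumption}\label{assumption: rewards}
Each action $a$ has a reward distribution $P_{a}$ with finite mean $\mu_{a}$. Given the past and the actions of round $t$, the rewards of that round are independent, with $X_{t}^{w} \sim P_{A_{t}^{w}}$.
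\end{assumption}

\begin{assumption}\label{assumption: graph}
The graph is connected, and a message between $v$ and $w$ takes $d_{vw}$ rounds, where $d_{vw}$ is their distance in $G$.
\end{assumption}

\subsection{Measuring Performance}
Write $\Delta_{a} = \max_{b}\mu_{b} - \mu_{a} \geq 0$ for the gap of action $a$. The \emph{group regret} is
$$
    R_{G}(n) = \mathbb{E}\left[\sum_{w \in V}\sum_{t = 1}^{n} \Delta_{A_{t}^{w}}\right].
$$
For a single-agent algorithm $\pi$, possibly randomised, $S_{\pi}(T)$ is the expected sum of the gaps of its actions when it plays alone for $T$ rounds in the same environment.

\section{The Black-Box Reduction}
QuACK appoints one agent $v$ as the \emph{leader} and calls the rest \emph{followers}. The followers copy the leader and report their rewards, which the leader stores in one queue per action. The leader answers the requests of $\pi$ from these queues for as long as it can, and plays the first action whose queue is empty. Algorithm \ref{algorithm: quack} gives the details.

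\begin{algorithm}[ht]
\caption{Round $t$ of QuACK \citep{Howson2024}. All queues $Q_{a}$ start empty.}
\label{algorithm: quack}
\begin{algorithmic}
    \STATE \textbf{Leader $v$}
    \STATE \quad For each follower $w$ with $t > d_{vw}$, add $X_{t - d_{vw}}^{w}$ to the queue of action $A_{t - d_{vw}}^{w}$.
    \STATE \quad Ask $\pi$ for an action $a$.
    \STATE \quad While $Q_{a} \neq \emptyset$, move one reward from $Q_{a}$ to $\pi$ and ask $\pi$ for its next action $a$.
    \STATE \quad Play $A_{t}^{v} = a$, pass $X_{t}^{v}$ to $\pi$ and announce $A_{t}^{v}$ to the followers.
    \STATE \textbf{Follower $w$}
    \STATE \quad If $t \leq d_{vw}$, play a uniformly random \emph{opening action}. Otherwise, play $A_{t}^{w} = A_{t - d_{vw}}^{v}$.
    \STATE \quad Report $(A_{t}^{w}, X_{t}^{w})$ to the leader.
\end{algorithmic}
\end{algorithm}

We make two conventions of the original paper explicit. First, the leader's own reward is passed to $\pi$, as in the analysis there. Second, the queues are served without looking at the values they hold. First-in first-out, with ties broken by agent index, is one such rule, and the proof is the same for any other.

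\subsection{Theoretical Analysis}\label{section: analysis}
A \emph{play} is one of the $mn$ pairs $i = (w, t)$. Call it \emph{used} if QuACK passes its reward to $\pi$ by the end of round $n$, and \emph{unused} otherwise.

Deal each play $i$ an independent \emph{card} $Z_{i} = (Z_{i}(a))_{a \in \mathcal{A}}$ with law $P = \bigotimes_{a} P_{a}$, and let its reward be the entry of the action played. This realises Assumption \ref{assumption: rewards}. Let $\xi$ collect all other randomness, such as the opening actions and the seed of $\pi$. It is independent of the cards.

Each update of $\pi$ consumes the card of one used play. For the analysis, let $\pi$ carry on after round $n$ with the leftover cards, taken in a fixed order: it selects an action and is paid that entry of the next card. It then makes exactly $mn$ steps in all. In step $s$, let $a_{s}$ be its action and $I_{s}$ the play whose card it consumes, so that it is paid $Z_{I_{s}}(a_{s})$.

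Lemma \ref{lemma: used} says that these steps are an ordinary run of $\pi$.

\begin{lemma}\label{lemma: used}
$\mathbb{E}\left[\sum_{s = 1}^{mn} \Delta_{a_{s}}\right] = S_{\pi}(mn)$.
\end{lemma}
\begin{proof}
Condition on $\xi$. The value of a reward affects no decision until it is passed to $\pi$, so $I_{s}$ is a function of $Z_{I_{1}}, \dots, Z_{I_{s - 1}}$. Hence, for fixed distinct plays $i_{1}, \dots, i_{s}$, the event $\{I_{1} = i_{1}, \dots, I_{s} = i_{s}\}$ is determined by the cards $Z_{i_{1}}, \dots, Z_{i_{s - 1}}$, of which $Z_{i_{s}}$ is independent. Given this event and those cards, $Z_{I_{s}}$ therefore has law $P$. No card is consumed twice, so these events partition the sample space. Thus $Z_{I_{1}}, \dots, Z_{I_{mn}}$ are independent with law $P$, whatever the value of $\xi$, and $\pi$ is playing in the single-agent environment.
\end{proof}

Lemma \ref{lemma: unused} says that few plays go to waste. It holds on every sample path.

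\begin{lemma}\label{lemma: unused}
Each agent $w$ has at most $2d_{vw}$ unused plays of each action $a$.
\end{lemma}
\begin{proof}
The leader has none. Suppose that a follower $w$ plays $a$ in round $t$ and again in a round $t' \geq t + 2d_{vw}$. The later play copies the leader, who must have found $Q_{a}$ empty in round $t' - d_{vw} \geq t + d_{vw}$. The earlier reward joined $Q_{a}$ at the start of round $t + d_{vw}$, so it was used. Hence any two unused plays of $a$ by $w$ are fewer than $2d_{vw}$ rounds apart, and there are at most $2d_{vw}$ of them.
\end{proof}

Splitting the plays into used and unused now gives the theorem.

\begin{theorem}\label{theorem: main}
Let Assumptions \ref{assumption: rewards} and \ref{assumption: graph} hold. For every single-agent algorithm $\pi$, leader $v$ and horizon $n$, QuACK satisfies
$$
    R_{G}(n) \leq S_{\pi}(mn) + 2D\sum_{a \in \mathcal{A}} \Delta_{a}, \qquad \text{where } D = \sum_{w \in V} d_{vw}.
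$$
\end{theorem}
\begin{proof}
A used play is consumed in its own step $s$ of $\pi$, and its action is $a_{s}$. By Lemma \ref{lemma: unused}, each action has at most $2D$ unused plays. Since gaps are non-negative,
$$
    \sum_{w \in V}\sum_{t = 1}^{n} \Delta_{A_{t}^{w}} \leq \sum_{s = 1}^{mn} \Delta_{a_{s}} + 2D \sum_{a \in \mathcal{A}} \Delta_{a}.
$$
Take expectations and apply Lemma \ref{lemma: used}.
\end{proof}

\section{Instances of QuACK}
Theorem \ref{theorem: main} can replace the original bound in each application of \citet{Howson2024}, including those to heavy tails, duels and local privacy. We record the standard instance, and then one that shows the constant to be optimal.

\subsection{Subgaussian Bandits}
\begin{corollary}
If the rewards are $1$-subgaussian and $\pi$ is the upper confidence bound algorithm with confidence level $\delta = (mn)^{-2}$, then
$$
    R_{G}(n) \leq \sum_{a: \Delta_{a} > 0} \frac{16\ln(mn)}{\Delta_{a}} + (3 + 2D)\sum_{a \in \mathcal{A}} \Delta_{a}.
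$$
\end{corollary}
\begin{proof}
For such rewards and $\delta = T^{-2}$, Theorem 7.1 of \citet{Lattimore2020} states that $S_{\pi}(T) \leq \sum_{a: \Delta_{a} > 0} 16\ln(T)/\Delta_{a} + 3\sum_{a}\Delta_{a}$. Insert this into Theorem \ref{theorem: main} with $T = mn$.
\end{proof}

\subsection{A Worst-Case Instance}
The waste is greatest when $\pi$ abandons each action just as a full round trip of its plays is under way.

\begin{proposition}\label{proposition: sharp}
Fix a connected graph with $m \geq 2$, a leader $v$ and $k \geq 2$. There are an environment with $\sum_{a}\Delta_{a} = k - 1$ and an algorithm $\pi$ such that, for all large $n$, QuACK has
$$
    R_{G}(n) \geq S_{\pi}(mn) + 2D(k - 1 - D).
$$
Letting $k \to \infty$ shows that Theorem \ref{theorem: main} fails on this graph for any constant smaller than $2$.
\end{proposition}
\begin{proof}
Let action $k$ always pay $1$ and the others $0$. Let $d$ be the diameter of $G$ and put
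$$
    \ell = \sum_{w \in V}(2d - 2d_{vw}) = 2dm - 2D \geq 2d.
$$
Let $\pi$ select each of $1, \dots, k - 1$ in turn for a block of $\ell$ steps, and action $k$ thereafter. Take $n \geq k\ell$, so that $S_{\pi}(mn) = (k - 1)\ell$. In QuACK, $\pi$ makes at least one step per round, so the blocks end by round $n - d$ and every follower has time to copy them. The network plays each sub-optimal action at least $\ell$ times, because $\ell$ of its rewards are used.

There are $D$ opening plays, so at least $k - 1 - D$ sub-optimal actions occur in none of them. Fix such an action $a$. Nobody has played it when its block begins, so the leader plays it in that round, which we relabel as round $1$. While the block lasts, the leader empties $Q_{a}$ and plays $a$ in every round, and follower $w$ delivers one reward of $a$ per round from round $2d_{vw} + 1$ onwards. By the end of round $j$, the block has therefore advanced by $\sum_{w \in V}\max\{j - 2d_{vw}, 0\}$ steps. This number increases strictly with $j$ and equals $\ell$ at $j = 2d$. So the leader plays $a$ exactly $2d$ times, and the network plays it $2dm = \ell + 2D$ times. Summing over the sub-optimal actions gives the claim.
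\end{proof}

\section{Conclusion}
The guarantee for QuACK follows from two features of the algorithm: no decision depends on a reward before $\pi$ receives it, and the leader plays an action only when its queue is empty. The first makes the used plays part of a single-agent run. The second confines the unused plays of each agent and action to one round trip.

Proposition \ref{proposition: sharp} concerns this reduction with an arbitrary $\pi$. It does not determine how the regret of the best cooperative algorithm depends on the graph, a question raised by \citet{Howson2024} that we do not address.

\end{document}
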